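# Optimal collaborative divergence estimation and node-level testing over graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each node $v$ of a weighted graph holds $n$ observations from each of two unknown densities, $p_v$ and $q_v$. The densities may be rough and may differ from node to node. Only their relative likelihood-ratios are assumed smooth over the graph. Collaborative likelihood-ratio estimation was introduced in this setting in order to measure how different $p_v$ and $q_v$ are, and to find the nodes where they differ. We determine the minimax risk of both tasks on every weighted graph. The bounds match within a factor $\sqrt{\log n}$ for divergence estimation and $\log n$ for testing, uniformly in the size and the weights of the graph. They match within constants on clustered graphs and lattices. Both tasks can be polynomially easier than estimating the ratios. The tests keep their level at every node even if the graph is wrong, and their optimal rate is not determined by the Laplacian spectrum. The main tool for estimation is a lower bound built from the product of two Gaussian fields on the graph.

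**Keywords:** Pearson divergence, likelihood-ratio estimation, two-sample testing, graph regularization, multitask learning, minimax rates.

## 1. Introduction

Likelihood-ratio estimation (LRE) compares two distributions without estimating either of them (Nguyen et al., 2010; Yamada et al., 2011). The ratio is usually an intermediate object. What is reported at the end is a divergence or the outcome of a test.

De la Concha, Vayatis and Kalogeratos (2022) extended LRE to $N$ pairs of distributions attached to the nodes of a graph. Their method, GRULSIF, fits the ratios jointly under a Laplacian penalty and inserts them into the variational formula for Pearson's divergence. Their guarantee is a bound on the squared error of the ratios. Their later test (de la Concha et al., 2024) controls false rejections only under the hypothesis that *no* node has changed. Two questions behind this line of work therefore remain:

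1. How accurately can one measure the divergence at each node?
2. How much power can a node borrow from the graph, if its test must stay valid when its neighbors have changed and it has not?

The main contribution of this paper is an answer to both questions for every weighted graph. The answers are two mixed norms of a single array, formed by the diagonals of the spectral projectors of the Laplacian. As an example, take tight clusters of $m$ nodes and a kernel with eigenvalues $j^{-\zeta}$, $\zeta>1$.

| Task | Rate |
|---|---|
| Ratios, bound of de la Concha et al. (2022) | $n^{-\zeta/(\zeta+1)}m^{-1/(\zeta+1)}$ at best |
| Ratios, classical rate with each cluster pooled | $(nm)^{-\zeta/(\zeta+1)}$ |
| Node-level divergences (Theorem 1, sharp) | $(nm)^{-2\zeta/(2\zeta+1)}+1/n$ |
| Valid node-level tests (Theorem 2, sharp) | $(n\sqrt m)^{-2\zeta/(2\zeta+1)}+1/n$ |

A cluster thus multiplies the sample size by $m$ for measuring a change, but only by $\sqrt m$ for certifying it.

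The difficulty lies in the lower bounds. For local quadratic functionals indexed by a Euclidean variable, one perturbs the model in small neighborhoods (Wang et al., 2008; Kennedy et al., 2024). A general graph has no canonical neighborhoods. Producing them by higher-order Cheeger inequalities loses a factor that grows with their number (Lee et al., 2014). We avoid localization by multiplying a smooth Gaussian field by an independent smooth random amplitude. The amplitude sets the size of the divergence, and the data reveal little about its value at any one node.

Several ingredients come from earlier work.

- For one data source, it is classical that testing and norm estimation are easier than function estimation (Ingster, 1987; Collier et al., 2017). Hagrass et al. (2024) treat two-sample testing under smoothness of the ratio, and Holzmann and Meister (2026) treat divergence estimation.
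- Sample splitting for quadratic functionals goes back to Bickel and Ritov (1988). Testing along a direction learned on separate data is the principle of classifier two-sample tests (Lopez-Paz and Oquab, 2017).
- The factor $\sqrt m$ above is an analogue of the sample-size trade-off in likelihood-free testing (Gerber and Polyanskiy, 2024).
- The normalized spectral embedding and its smoothness are borrowed from Lee et al. (2014).

***Organization of the paper.*** Sec. 2 states the two problems and Sec. 3 describes the method. Sec. 4 gives the guarantees, and Sec. 5 evaluates them on standard graphs. The proofs are in the Appendix.

## 2. Preliminaries and problem statement

***General notations.*** We write $|\cdot|$, $|\cdot|_1$ and $\|\cdot\|_F$ for the Euclidean, $\ell_1$ and Frobenius norms. The graph $G$ has a set $V$ of $N$ nodes, symmetric weights $W_{uv}\ge0$ and Laplacian $\mathcal L$. It need not be connected. Let $A=I+\mathcal L$, and let $\mathbf 1_v\in\mathbb R^N$ be the indicator of node $v$. For a map $F$ from $V$ to a Euclidean space, set

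$$\mathcal E(F)=\sum_v|F(v)|^2+\frac12\sum_{u,v}W_{uv}|F(u)-F(v)|^2=\sum_{u,v}A_{uv}\langle F(u),F(v)\rangle .$$

### 2.1 Problem statement

Node $v$ observes $x_{v,1},\dots,x_{v,n}\sim p_v$ and $x'_{v,1},\dots,x'_{v,n}\sim q_v$, where $n\ge3$. Densities are taken with respect to a probability measure $\nu$. Fix $\alpha\in(0,1)$ and define

$$p_v^\alpha=(1-\alpha)p_v+\alpha q_v,\qquad f_v=\frac{q_v}{p_v^\alpha}-1,\qquad D_v=\int f_v^2\,p_v^\alpha\,d\nu .$$

Thus $1+f_v$ is the relative likelihood-ratio, and $D_v/2$ is Pearson's divergence $PE(p_v^\alpha\Vert q_v)$. It vanishes exactly when $p_v=q_v$. Let $\mathcal P_G$ be the class of configurations $(p_v,q_v)_{v\in V}$ specified in Assumption 3 below.

***Divergence estimation.*** The first quantity of interest is

$$\mathcal R_{\rm div}=\inf_{\hat D}\ \sup_{\mathcal P_G}\ \frac1N\sum_v\mathbb E\Big(\sqrt{\hat D_v}-\sqrt{D_v}\Big)^2 .$$

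This loss identifies the smallest divergences that can be measured with small relative error. Indeed, for every $\eta>0$,

$$|\hat D_v-D_v|\le\eta D_v+(1+1/\eta)\Big(\sqrt{\hat D_v}-\sqrt{D_v}\Big)^2 .$$

The worst-case absolute error is less informative. It is driven by large divergences, and the proof of Lemma 4 shows that no graph brings it below order $n^{-1/2}$.

***Node-level testing.*** Tests $\psi_v\in\{0,1\}$ may use the data of all nodes. We call them *$\delta$-valid* if $\mathbb P(\psi_v=1)\le\delta$ whenever $p_v=q_v$, whatever the distributions at the other nodes. Their quality is the amount of divergence they leave undetected:

$$\mathcal R_{\rm test}=\inf_{\psi\ \delta\text{-valid}}\ \sup_{\mathcal P_G}\ \frac1N\sum_vD_v\,\mathbb P(\psi_v=0).$$

With risk $\rho$, the expected number of undetected nodes having $D_v\ge\eta$ is at most $N\rho/\eta$. Randomized procedures are allowed in both problems.

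### 2.2 Important notions for non-parametric estimation over graphs

Let $\mathbb H$ be the reproducing kernel Hilbert space of

$$K(x,x')=\sum_j\mu_j\varphi_j(x)\varphi_j(x').$$

The $\varphi_j$ are orthonormal in $L^2(\nu)$, with $\varphi_1=1$ and $1=\mu_1\ge\mu_2\ge\dots>0$. If $f_v=\sum_j\theta_{vj}\varphi_j$, the graph norm used by GRULSIF is, after rescaling the weights,

$$\|\mathbf f\|_{\mathbb G}^2=\sum_v\|f_v\|_{\mathbb H}^2+\frac12\sum_{u,v}W_{uv}\|f_u-f_v\|_{\mathbb H}^2=\sum_j\frac{\mathcal E(\theta_{\cdot j})}{\mu_j}.$$

***Leverages.*** Fix a resolution $t\in[1,n]$. Let $\Pi_j$ be the orthogonal projector onto the eigenvectors of $A$ with eigenvalue at most $t\mu_j$, and put

$$\pi_{vj}=\Pi_j(v,v)\in[0,1],\qquad \mathcal N_v=\sum_j\pi_{vj}.$$

The leverage $\pi_{vj}$ is non-increasing in $j$. It vanishes for $j>J$, where $J=\#\{j:\mu_j\ge1/n\}$. Define

$$\Phi_{\rm div}(t)=\frac1N\sum_v\Big(\sum_j\pi_{vj}^2\Big)^{1/2},\qquad \Phi_{\rm test}(t)=\frac1N\sum_v\Big(\sum_j\pi_{vj}\Big)^{1/2},$$

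and the two rates

$$\rho_\bullet=\inf_{1\le t\le n}\Big\{\frac1t+\frac{\Phi_\bullet(t)}n\Big\},\qquad \bullet\in\{{\rm div},{\rm test}\}.\tag{1}$$

## 3. Cross-Fitted Graph Filtering (CFGF)

### A) Node-level relative likelihood-ratio estimation

Draw independent labels $Z_{vi}\sim\mathrm{Bernoulli}(\alpha)$. Let $y_{vi}=x'_{v,i}$ if $Z_{vi}=1$ and $y_{vi}=x_{v,i}$ otherwise, and put $U_{vi}=Z_{vi}/\alpha-1$. Then

$$y_{vi}\sim p_v^\alpha,\qquad \mathbb E[U_{vi}\mid y_{vi}]=f_v(y_{vi}),\qquad |U_{vi}|\le1/\alpha .$$

Split the indices $i$ into three folds of size $n_0=\lfloor n/3\rfloor$. Let $\varphi=(\varphi_1,\dots,\varphi_J)^\top$. On each fold $s\in\{1,2\}$, compute

$$H_v^s=\frac1{n_0}\sum_i\varphi(y_{vi})\varphi(y_{vi})^\top,\qquad \hat\theta_v^s=(H_v^s)^{-1}\frac1{n_0}\sum_iU_{vi}\varphi(y_{vi}).$$

If $H_v^s\succeq I/(2c_0)$ fails, set $\hat\theta_v^s=0$ instead. The constant $c_0$ is that of Assumption 3.

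### B) Filtering over the graph

Each coefficient is smoothed by its own projector:

$$\hat f_v^s=\sum_{j\le J}\big(\Pi_j\hat\theta^s_{\cdot j}\big)_v\,\varphi_j .$$

### C) Pearson's divergence estimation

Write $[g,h]_v=n_0^{-1}\sum_{i\in\text{fold }3}g(y_{vi})h(y_{vi})$. The estimator is

$$\hat D_v=\max\big\{0,\ [\hat f_v^1,\hat f_v^2]_v\big\}.\tag{2}$$

### D) Node-level tests

Set $\psi_v=1$ if and only if

$$\frac1{n_0}\sum_{i\in\text{fold }3}U_{vi}\hat f_v^1(y_{vi})>\frac1\alpha\sqrt{\frac{\log(1/\delta)}{2n_0}\,[\hat f_v^1,\hat f_v^1]_v}\ .\tag{3}$$

For each task, $t$ is the power of two that minimizes the corresponding expression in (1). This loses at most a factor two and requires no data. The computation uses one eigendecomposition of $\mathcal L$ and $2N$ least-squares fits.

## 4. Convergence guarantees

**Assumption 1.** The $2nN$ observations are independent.

**Assumption 2.** There are $\zeta>1$ and $\kappa\ge1$ such that, for all $k$ and $x$,

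$$\mu_k\le\kappa k^{-\zeta},\qquad\sum_{j\le k}\varphi_j(x)^2\le\kappa k,\qquad\sum_{j\le k}|\varphi_j(x)|\le\kappa k^{\zeta/2}.$$

The first inequality is the capacity condition, and it gives $J\le(\kappa n)^{1/\zeta}$. The third is needed only for the lower bounds, and follows from the second when $\zeta\ge2$. Periodic wavelet bases satisfy the last two inequalities for every $\zeta>1$. The results therefore cover all Sobolev spaces on a torus whose order exceeds half the dimension.

**Assumption 3.** For fixed $c_0>1$ and $\Lambda>0$, the class $\mathcal P_G$ consists of the configurations such that

$$c_0^{-1}\le p_v^\alpha\le c_0\quad\text{for all }v,\qquad\|\mathbf f\|_{\mathbb G}^2\le N\Lambda^2 .$$

The densities $p_v^\alpha$ need no smoothness, either in $x$ or over the graph. The two-sided bound and the conditions on the $\varphi_j$ are additional to the hypotheses of de la Concha et al. (2022).

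From now on, $c$ and $C$ denote positive constants that depend only on $\alpha$, $c_0$, $\Lambda$, $\nu$ and the kernel. They never depend on $n$, $N$ or $W$.

The lower bounds involve two factors that measure how irregular the leverages are. For $d=1,2,4,\dots$, let $\ell_{vd}=\sqrt d\,\pi_{v,2d}$, and write $\ell_v=(\ell_{vd})_d$. Define

$$\omega_{\rm div}=\sup_{1\le t\le n}\frac{\sum_v|\ell_v|_1}{\sum_v|\ell_v|},\qquad \omega_{\rm test}=\min\Big\{1+\log J,\ \sup_{1\le t\le n}\max_{u,v}\sqrt{\mathcal N_u/\mathcal N_v}\Big\}.$$

Here $0/0=1$, and the maximum runs over pairs of nodes in the same connected component. Since $\ell_v$ has at most $\log_2J$ non-zero entries, every graph satisfies

$$\omega_{\rm div}\le C\sqrt{\log n},\qquad\omega_{\rm test}\le C\log n .$$

**Theorem 1.** *Under Assumptions 1–3, for every weighted graph,*

$$c\,\frac{\rho_{\rm div}}{\omega_{\rm div}}\le\mathcal R_{\rm div}\le C\rho_{\rm div}.$$

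*The upper bound is attained by the estimator (2).*

**Theorem 2.** *Let $\delta\in(0,1/4]$ and $L_\delta=\log(1/\delta)$.*

1. *The tests (3) are $\delta$-valid for every graph and every $t$. This only requires the vectors $(x_{v,i},x'_{v,i})_{v\in V}$ to be iid in $i$. The nodes may be arbitrarily dependent.*
2. *Under Assumptions 1–3, their risk is at most*
$$C\Big(\frac1t+\frac{L_\delta+\sqrt{L_\delta}\,\Phi_{\rm test}(t)}n\Big).$$
3. *Under Assumptions 1–3, for every weighted graph,*
$$c\,\frac{\rho_{\rm test}}{\omega_{\rm test}}\le\mathcal R_{\rm test}\le CL_\delta\,\rho_{\rm test}.$$

The upper bounds are proved in Appendix A and the lower bounds in Appendix B.

Running (3) at level $\delta/N$ gives *strong* control of the family-wise error rate. Conversely, any procedure with strong control is $\delta$-valid. Theorem 2 thus also settles the problem with strong control, within a further factor $\log(N/\delta)$.

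Neither risk falls below order $1/n$, and the reasons differ. For estimation, $D_v$ depends on $p_v^\alpha$, which the other nodes do not reveal. For testing, the evidence against $p_v=q_v$ must come from node $v$, and the other nodes can only tell it where to look.

## 5. Consequences for standard graphs

Let $\mu_j=j^{-\zeta}$ and fix $\delta$. In each case below, $\omega_{\rm div}$ is bounded and $\omega_{\rm test}=1$. Both minimax risks are then of exact order

$$(n\chi)^{-2\zeta/(2\zeta+1)}+\frac1n,$$

where $\chi$ is the factor by which the graph multiplies the sample size.

| Graph | $\chi$ for divergences | $\chi$ for tests |
|---|---|---|
| No edges | $1$ | $1$ |
| $N/m$ cliques of size $m$ | $m$ | $\sqrt m$ |
| $N/m-1$ isolated nodes and one clique, $N\ge m^2$ | $m$ | $m$ |
| Discrete torus of dimension at least 2, weights $w$ | $w^{1/(2\zeta)}$ | $w^{1/(2\zeta)}$ |
| Ring with weights $w$, for $\zeta<2$ | $w^{1/(2\zeta)}$ | $w^{1/4}$ |

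***Clusters.*** A clique of size $m_i$ is given edge weights $n/m_i$. At its nodes, $\pi_{vj}=1/m_i$ for $j\le t^{1/\zeta}$, and $\pi_{vj}=0$ otherwise. With $k$ cliques, the two gains are therefore $N/k$ and $N/\sum_i\sqrt{m_i}$.

The second and third graphs in the table have the same Laplacian spectrum: the eigenvalue $0$ with multiplicity $N/m$, and otherwise $n$. For $m$ of order $n^{1/(2\zeta)}$, their testing risks differ by a power of $n$. Hence no formula in the eigenvalues alone can describe $\mathcal R_{\rm test}$.

***Lattices.*** Take $1\le w\le n$ and a torus of dimension $k$ with side at least $\sqrt w$. By symmetry, $\pi_{vj}$ is the fraction of eigenvalues of $A$ not exceeding $s=tj^{-\zeta}$. This fraction is of order $\min\{1,(s/w)^{k/2}\}$ for $s\ge2$. It is at most of that order for $1\le s<2$, and zero for $s<1$. Summing over $j$ gives the last two rows, with constants depending on $k$. Since $k\zeta>1$, the sequence $\ell_{vd}$ decays geometrically on both sides of its peak, which bounds $\omega_{\rm div}$.

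## 6. Conclusions

Under graph smoothness of the likelihood-ratios, node-level divergences can be measured, and changes certified, at signal levels where the ratios themselves cannot be estimated. The leverage array gives the optimal rate of both tasks on every graph.

Two limitations remain. On graphs with irregular leverages, the bounds differ by the logarithmic factors of Sec. 4, and we do not claim that (1) is exact there. The analysis also requires the mixtures $p_v^\alpha$ to be comparable to one known measure.

## Appendix A. Upper bounds

Write $\langle g,h\rangle_v=\int gh\,p_v^\alpha\,d\nu$, with norm $\|\cdot\|_v$, and let $\pi_v=(\pi_{vj})_j$. We use throughout that $|f_v|\le1/\alpha$ and $\mathcal N_v\le J\le Cn$.

### A.1 Error of the filtered estimator

**Lemma 3.** *One can write $\hat f_v^s=f_v+b_v^s+w_v^s$, where the pairs $(b_v^s,w_v^s)$, $s=1,2$, are iid and independent of fold 3, and the following hold.*

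1. *The quantities $B_v=\mathbb E\|b_v^s\|_v^2$ satisfy $N^{-1}\sum_vB_v\le C/t$.*
2. *$\mathbb E\langle h,w_v^s\rangle_v^2\le C\|h\|_v^2/n$ for every fixed $h$.*
3. *$\mathbb E\,w_v^s(x)^2\le C\mathcal N_v/n$ for every $x$.*
4. *$\mathbb E\langle w_v^1,w_v^2\rangle_v^2\le C|\pi_v|^2/n^2$.*

**Proof.** Drop the index $s$. The matrix $\bar H_v=\mathbb EH_v$ has its spectrum in $[1/c_0,c_0]$. Let $\Omega_v=\{H_v\succeq I/(2c_0)\}$.

We use the matrix Chernoff bound (Tropp, 2012, Theorem 1.1). Consider a sum of independent positive semidefinite $J\times J$ matrices, each of norm at most $r$, whose mean has smallest eigenvalue at least $\lambda$. Its smallest eigenvalue is below $\lambda/2$ with probability at most $Je^{-\lambda/(8r)}$. Since $J\le(\kappa n)^{1/\zeta}$ and $\zeta>1$,

$$\mathbb P(\Omega_v^c)\le Je^{-n_0/(8c_0\kappa J)}\le C/n .$$

Let $\theta_v=(\theta_{vj})_{j\le J}$ and $f_v^>=\sum_{j>J}\theta_{vj}\varphi_j$. Then $\hat\theta_v=\theta_v+\beta_v+\epsilon_v$, where

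$$\epsilon_v=\mathbb 1_{\Omega_v}H_v^{-1}\frac1{n_0}\sum_i\big(U_{vi}-f_v(y_{vi})\big)\varphi(y_{vi}),$$

$$\beta_v=\mathbb 1_{\Omega_v}H_v^{-1}\frac1{n_0}\sum_if_v^>(y_{vi})\varphi(y_{vi})-\mathbb 1_{\Omega_v^c}\theta_v .$$

The $\epsilon_v$ are independent. Conditioning on the $y_{vi}$ shows that they are centered, with covariance at most $(C/n)I$. The first term of $\beta_v$ has squared norm at most $2c_0n_0^{-1}\sum_if_v^>(y_{vi})^2$. Since $\mu_{J+1}<1/n$, we obtain $\mathbb E|\beta_v|^2\le C\|f_v\|_{\mathbb H}^2/n$.

Let $w$ have coefficients $\Pi_j\epsilon_{\cdot j}$, and let $b$ have coefficients $\Pi_j\beta_{\cdot j}-(I-\Pi_j)\theta_{\cdot j}$. Point 1 follows from $t\le n$ and

$$\sum_j|(I-\Pi_j)\theta_{\cdot j}|^2\le\sum_j\frac{\mathcal E(\theta_{\cdot j})}{t\mu_j}\le\frac{N\Lambda^2}t .$$

Next, for $a\in\mathbb R^J$, independence across nodes gives

$$\mathbb E\Big(\sum_ja_jw_{vj}\Big)^2\le\frac Cn\sum_u\sum_ja_j^2\,\Pi_j(v,u)^2=\frac Cn\sum_ja_j^2\pi_{vj}.\tag{4}$$

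Point 2 follows from (4) and Bessel's inequality applied to $hp_v^\alpha$.

For point 3, take $a_j=\varphi_j(x)$. As $\pi_{vj}$ is non-increasing in $j$, summation by parts gives $\sum_j\pi_{vj}\varphi_j(x)^2\le\kappa\mathcal N_v$.

For point 4, let $P=\operatorname{diag}(\pi_v)$. Applying (4) to each fold gives

$$\mathbb E\langle w_v^1,w_v^2\rangle_v^2\le\frac C{n^2}\operatorname{tr}(P\bar H_vP\bar H_v)\le\frac{Cc_0^2}{n^2}\|P\|_F^2 .\qquad\blacksquare$$

### A.2 Proof of the upper bound in Theorem 1

Fix $v$ and omit it from the notation. For fixed $g$ and $h$, the variable $[g,h]$ has mean $\langle g,h\rangle$ and variance at most $\|gh\|^2/n_0$. By Lemma 3, if $h$ is independent of $w^s$ and fold 3, then

$$\mathbb E[h,w^s]^2\le\frac Cn\,\mathbb E\|h\|^2 .$$

Similarly, since $\mathcal N^2\le J|\pi|^2$,

$$\mathbb E[w^1,w^2]^2\le\frac{C|\pi|^2}{n^2}+\frac{C\mathcal N^2}{n^3}\le\frac{C|\pi|^2}{n^2}.$$

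Write $[\hat f^1,\hat f^2]=D+X+Y$, where

$$X=([f,f]-D)+\langle f,b^1+b^2\rangle+[f,w^1+w^2],$$

$$Y=\sum_{s=1}^2\big([f,b^s]-\langle f,b^s\rangle\big)+[b^1,b^2]+[b^1,w^2]+[w^1,b^2]+[w^1,w^2].$$

The preceding bounds and the boundedness of $f$ give

$$\mathbb EX^2\le CD\,(B+1/n),\qquad\mathbb E|Y|\le C\big(B+\sqrt{B/n}+|\pi|/n\big).$$

If $D>0$, then $|\sqrt{\hat D}-\sqrt D|\le|X|/\sqrt D+\sqrt{|Y|}$. If $D=0$, then $X=0$ and only the second term remains. In both cases,

$$\mathbb E\Big(\sqrt{\hat D}-\sqrt D\Big)^2\le C\Big(B+\frac{1+|\pi|}n\Big).$$

Averaging over $v$ and using $t\le n$ gives $C(1/t+\Phi_{\rm div}(t)/n)$. $\blacksquare$

### A.3 Proof of the first two points of Theorem 2

***First point.*** If $p_v=q_v$, then $U_{vi}$ is independent of $y_{vi}$. Condition on fold 1 and on the points $y_{vi}$ of fold 3 at node $v$. The $U_{vi}$ of that fold remain independent and centered, with range $1/\alpha$. Hoeffding's inequality bounds the probability of (3) by $\delta$.

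***Second point.*** Omit $v$ again. The left side of (3) equals $D+\langle f,b^1+w^1\rangle+\xi$, where $\mathbb E\xi^2\le C\,\mathbb E\|\hat f^1\|^2/n$. The right side, denoted by $T$, satisfies $\mathbb ET^2\le CL_\delta\,\mathbb E\|\hat f^1\|^2/n$. By Lemma 3, $\mathbb E\|\hat f^1\|^2\le C(D+B+\mathcal N/n)$.

If $\psi=0$, then $D\le|\langle f,b^1+w^1\rangle|+|\xi|+T$. Markov's inequality gives

$$D^2\,\mathbb P(\psi=0)\le CD\Big(B+\frac{L_\delta}n\Big)+C\frac{L_\delta}n\Big(B+\frac{\mathcal N}n\Big).$$

Combining this with $D\,\mathbb P(\psi=0)\le D$ yields

$$D\,\mathbb P(\psi=0)\le C\Big(B+\frac{L_\delta+\sqrt{L_\delta\mathcal N}}n\Big).$$

Averaging over $v$ proves point 2 and the upper bound in point 3. $\blacksquare$

## Appendix B. Lower bounds

It is enough to prove, for each task, that

$$C\omega_\bullet\mathcal R_\bullet\ge\frac1n\qquad\text{and}\qquad C\omega_\bullet\mathcal R_\bullet\ge\min\Big\{\frac1t,\frac{\Phi_\bullet(t)}n\Big\}\quad\text{for all }t\in[1,n].\tag{5}$$

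Indeed, let $M=C\omega_\bullet\mathcal R_\bullet$. If $M\le1/2$, take $t=1/(2M)$. Then (5) forces $\Phi_\bullet(t)/n\le M$, so $\rho_\bullet\le3M$. If $M>1/2$, use $\rho_\bullet\le1+\sqrt J/n\le C$.

### B.1 Lemmata before Theorems 1 and 2

Let $m$ be a density and let $f$ satisfy $\|f\|_\infty\le(1-\alpha)/2$ and $\int fm\,d\nu=0$. Then

$$q=(1+f)\,m,\qquad p=\Big(1-\frac\alpha{1-\alpha}f\Big)m\tag{6}$$

are densities with $p^\alpha=m$ and relative likelihood-ratio $1+f$. All configurations below have this form.

**Lemma 4.** *On every graph, $\mathcal R_{\rm div}\ge c/n$ and $\mathcal R_{\rm test}\ge c/n$.*

**Proof.** The functions $1,\varphi_2,\varphi_3$ are linearly independent, so the law of $(\varphi_2,\varphi_3)$ has at least three support points. Choose a linear combination $f$ of $\varphi_2$ and $\varphi_3$ that separates three of them. Scale it so that $\|f\|_{\mathbb H}\le\Lambda$ and $\|f\|_\infty\le(1-\alpha)/2$. The component $h$ of $f^2$ orthogonal to $1$ and $f$ is then bounded and non-zero.

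Take $f_v=f$ and $p_v^\alpha=1+\sigma_v\,c\,h/\sqrt n$, with independent uniform signs $\sigma_v$. For small $c$, these configurations belong to $\mathcal P_G$, and

$$D_v=\int f^2d\nu+\frac{\sigma_vc}{\sqrt n}\int h^2d\nu .$$

Flipping $\sigma_v$ changes $\sqrt{D_v}$ by order $n^{-1/2}$. It affects $2n$ observations, each by a $\chi^2$-divergence of order $c^2/n$. For small $c$, the total variation is thus at most $1/2$. The two-point bound at each node proves the first claim.

For the second claim, take $p_v^\alpha=1$ and $f_v=c\varphi_2/\sqrt n$ at all nodes. Replacing $f_v$ by $0$ at one node changes the law of the data by at most $1/4$ in total variation. A valid test therefore misses that node with probability at least $1/2$. $\blacksquare$

For $z=(z_{vj})_{v\in V,\,2\le j\le J}$, use (6) with

$$p_v^\alpha=1,\qquad f_v=\varepsilon\sum_{j=2}^J\sin(z_{vj})\varphi_j,\qquad\varepsilon=\frac{c_1}{\sqrt n}.$$

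By Assumption 2, $\sum_{j\le J}|\varphi_j|\le\kappa\sqrt{\kappa n}$. We can therefore fix $c_1$ such that $\|f_v\|_\infty\le(1-\alpha)/2$ for all $z$, and $8c_1^2\le(1-\alpha)^2$. Since the sine is a contraction and the weights are non-negative,

$$D_v=\varepsilon^2\sum_j\sin^2z_{vj},\qquad\|\mathbf f\|_{\mathbb G}^2\le\varepsilon^2\sum_j\frac{\mathcal E(z_{\cdot j})}{\mu_j}.\tag{7}$$

Let $\mathbb M_\Sigma$ be the law of the data when $z\sim N(0,\Sigma)$. The covariance $\Sigma$ may be singular.

**Lemma 5.** $\mathrm{TV}(\mathbb M_\Sigma,\mathbb M_{\Sigma'})\le\|\Sigma-\Sigma'\|_F$.

**Proof.** Let $\Delta=\Sigma'-\Sigma$, and let $\phi(z)$ be the expectation given $z$ of a $[0,1]$-valued statistic. This is a trigonometric polynomial in $z$. For $z_s\sim N(0,\Sigma+s\Delta)$, the Gaussian interpolation formula (Vershynin, 2018, Sec. 7.2) reads

$$\frac d{ds}\mathbb E\phi(z_s)=\frac12\,\mathbb E\sum_{a,b}\Delta_{ab}\,\partial_a\partial_b\phi(z_s).\tag{8}$$

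Fix $z$. The likelihood is $\mathsf L=\prod_o\lambda_o$, where $o$ runs over the observations and $\lambda_o\ge1/2$. The scores $S_o=\nabla\lambda_o/\lambda_o$ are independent and centered. If $o$ belongs to node $v$, orthonormality gives

$$\mathbb E\langle h,S_o\rangle^2\le\frac{2\varepsilon^2}{(1-\alpha)^2}\sum_jh_{vj}^2\le\frac1{4n}\sum_jh_{vj}^2 .$$

The covariances $I_o$ of the scores thus satisfy $\sum_oI_o\preceq I/2$. The vectors $(\partial_a^2\lambda_o/\lambda_o)_a$ are also centered and obey the same bound. The mixed second derivatives of $\lambda_o$ vanish, so

$$\frac1{\mathsf L}\sum_{a,b}\Delta_{ab}\,\partial_a\partial_b\mathsf L=\sum_o\sum_a\Delta_{aa}\frac{\partial_a^2\lambda_o}{\lambda_o}+\sum_{o\ne o'}S_o^\top\Delta S_{o'} .$$

The first sum has second moment at most $\|\Delta\|_F^2/2$. The second has second moment

$$2\sum_{o\ne o'}\operatorname{tr}(\Delta I_o\Delta I_{o'})\le\|\Delta\|_F^2/2 .$$

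Therefore $|\sum_{a,b}\Delta_{ab}\partial_a\partial_b\phi(z)|\le\sqrt2\,\|\Delta\|_F$ for all $z$. Integrating (8) over $s\in[0,1]$ concludes. $\blacksquare$

***Dyadic bands.*** Fix $t$ for the rest of the appendix. Let $\mathcal D$ be the set of $d\in\{1,2,4,\dots\}$ with $\Pi_{2d}\ne0$. It has at most $\log_2J$ elements. If it is empty, then $\Phi_\bullet(t)\le1$ and Lemma 4 gives (5). We assume it is not empty.

For $d\in\mathcal D$, put

$$\mathcal I_d=\{d+1,\dots,2d\},\qquad P_d=\Pi_{2d},\qquad F_d(v)=P_d\mathbf 1_v .$$

The range of $P_d$ contains the constant vectors, so $|F_d(v)|^2=\pi_{v,2d}>0$. For $j\in\mathcal I_d$,

$$\mathcal E(F_d)=\operatorname{tr}(AP_d)\le t\mu_j\operatorname{tr}P_d .\tag{9}$$

Grouping the indices $2d\le j<4d$ and using the monotonicity of the leverages gives

$$|\pi_v|\le1+\sqrt2\,|\ell_v|,\qquad\sqrt{\mathcal N_v}\le1+\sum_{d\in\mathcal D}\sqrt{2d}\,|F_d(v)| .\tag{10}$$

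### B.2 Proof of the lower bound in Theorem 1

For $\mathcal B\subseteq\mathcal D$, let $\ell_v^{\mathcal B}$ be the restriction of $\ell_v$ to $\mathcal B$. Define

$$Q(\mathcal B)=\sum_v\frac{|\ell_v^{\mathcal B}|^2}{|\ell_v^{\mathcal B}|_1},\qquad S(\mathcal B)=\sum_v|\ell_v^{\mathcal B}|_1,$$

with $Q(\emptyset)=0$.

**Lemma 6.** *For every $\mathcal B\subseteq\mathcal D$, we have $Q(\mathcal B)\le C\mathcal R_{\rm div}\,\big(nN+tS(\mathcal B)\big)$.*

**Proof.** Let $\mathcal B\ne\emptyset$, and omit it from the notation.

***The prior.*** Let $g_d$ and $\xi_j$ be independent standard Gaussian vectors in $\mathbb R^N$. Define

$$e_d(v)=\frac{F_d(v)}{|F_d(v)|},\qquad \Gamma(s)=\sqrt{\frac12+\frac{\max\{-4,\min\{s,4\}\}}{16}},\qquad a_d(v)=\Gamma\big(\langle g_d,e_d(v)\rangle\big).$$

The function $\Gamma$ is non-decreasing, $1$-Lipschitz and bounded by $1$. For $d\in\mathcal B$ and $j\in\mathcal I_d$, set

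$$z_{vj}=\tau d^{-1/4}\,a_d(v)\,\langle\xi_j,F_d(v)\rangle,\qquad\tau^2=c_2\frac{nN}{nN+tS},$$

where $c_2\le0.04$ is chosen below. All other coordinates are zero.

***Step 1: the product is smooth over the graph.*** Omit $d$ and suppose $|F(v)|\le|F(u)|$. Then

$$|a(u)F(u)-a(v)F(v)|\le|F(u)-F(v)|+|a(u)-a(v)|\,|F(v)| .$$

Moreover,

$$\mathbb E\big(a(u)-a(v)\big)^2|F(v)|^2\le|e(u)-e(v)|^2\,|F(u)|\,|F(v)|\le|F(u)-F(v)|^2 .$$

The last inequality holds because the difference of its two sides is $(|F(u)|-|F(v)|)^2$. Hence $\mathbb E\,\mathcal E(a_dF_d)\le4\mathcal E(F_d)$. By (7) and (9),

$$\mathbb E\|\mathbf f\|_{\mathbb G}^2\le4\varepsilon^2\tau^2tS\le4c_1^2c_2N .$$

For small $c_2$, the configuration lies in $\mathcal P_G$ with probability at least $0.98$.

***Step 2: a shift of the amplitude is hard to detect.*** Fix a node $v$ with $|\ell_v|\ge K_0$, where $K_0$ is a large numerical constant. Put

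$$h_d=\frac{\ell_{vd}}{|\ell_v|},\qquad g'_d=g_d+h_de_d(v),$$

so that $|g'-g|=1$. Let $a_d'$ be the amplitudes obtained from $g'$.

Given $g$, the vector $z$ is centered Gaussian. Its covariance $\Sigma(g)$ is block diagonal, with one block

$$\tau^2d^{-1/2}\operatorname{diag}(a_d)\,P_d\operatorname{diag}(a_d)$$

for each $j\in\mathcal I_d$. The key estimate is

$$\|\operatorname{diag}(a'_d-a_d)P_d\|_F^2\le h_d^2\sum_u\langle e_d(v),e_d(u)\rangle^2|F_d(u)|^2=h_d^2\,|P_de_d(v)|^2=h_d^2 .$$

Each of the $d$ blocks of band $d$ therefore moves by at most $2\tau^2d^{-1/2}h_d$ in Frobenius norm. Lemma 5 gives

$$\mathrm{TV}\big(\mathbb M_{\Sigma(g)},\mathbb M_{\Sigma(g')}\big)\le2\tau^2\le0.08 .\tag{11}$$

***Step 3: the shift changes the divergence.*** Given $g$, the variance of $z_{vj}$ for $j\in\mathcal I_d$ is $\sigma_d^2=\tau^2a_d(v)^2\ell_{vd}/d\le0.04$. Hence

$$\bar D(g):=\mathbb E[D_v\mid g]=\varepsilon^2\sum_dd\,\frac{1-e^{-2\sigma_d^2}}2 .$$

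The function $s\mapsto(1-e^{-2s})/2$ has slope at least $1/2$ on $[0,0.04]$. The shift never decreases $a_d(v)^2$, and it raises it by $h_d/16$ when $|\langle g_d,e_d(v)\rangle|\le3$. Thus

$$\bar D(g')-\bar D(g)\ge\frac{\varepsilon^2\tau^2}{32}\sum_d\ell_{vd}h_d\,\mathbb 1\{|\langle g_d,e_d(v)\rangle|\le3\}.$$

Each indicator vanishes with probability less than $0.003$, and $\sum_d\ell_{vd}h_d=|\ell_v|$. By Markov's inequality, with probability at least $0.99$,

$$\bar D(g')-\bar D(g)\ge\Delta_v:=\varepsilon^2\tau^2|\ell_v|/64 .\tag{12}$$

The conditional fluctuations of $D_v$ are smaller than this gap. Since $\ell_{vd}\le\sqrt d$,

$$\operatorname{Var}(D_v\mid g)\le3\varepsilon^4\tau^4\sum_d\frac{\ell_{vd}^2}d\le3\varepsilon^4\tau^4\sum_d\frac{\ell_{vd}}{\sqrt d}\le3\sqrt2\,\varepsilon^4\tau^4|\ell_v| .$$

Also, $\mathbb ED_v\le\varepsilon^2\tau^2|\ell_v|_1$. For $K_0$ large, Chebyshev's and Markov's inequalities show that each of the events

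$$|D_v-\bar D(g)|\le\Delta_v/4,\qquad D_v\le50\,\varepsilon^2\tau^2|\ell_v|_1\tag{13}$$

has probability at least $0.98$.

***Step 4: every estimator fails.*** Fix an estimator and let

$$r(g)=\mathbb M_{\Sigma(g)}\big(|\hat D_v-\bar D(g)|\ge\Delta_v/2\big).$$

When (12) holds, (11) gives $r(g)+r(g')\ge0.92$. Therefore $\mathbb Er(g)+\mathbb Er(g')\ge0.9$.

The density of $g'$ relative to $g$ has second moment $e$. By the Cauchy–Schwarz inequality, $\mathbb Er(g')\le\sqrt{e\,\mathbb Er(g)}$. It follows that $\mathbb Er(g)\ge0.1$.

Consequently, with probability at least $0.1-0.06=0.04$, the configuration lies in $\mathcal P_G$, both events (13) hold, and $|\hat D_v-D_v|\ge\Delta_v/4$. On this event,

$$\Big(\sqrt{\hat D_v}-\sqrt{D_v}\Big)^2\ge\frac{(\Delta_v/4)^2}{4(D_v+\Delta_v/4)}\ge c\,\varepsilon^2\tau^2\frac{|\ell_v|^2}{|\ell_v|_1}.$$

The prior does not depend on $v$, so these bounds can be summed. The nodes with $|\ell_v|<K_0$ contribute at most $K_0N$ to $Q$. Hence

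$$N\mathcal R_{\rm div}\ge c\,\varepsilon^2\tau^2(Q-K_0N).$$

Substitute the values of $\varepsilon$ and $\tau$, and absorb $K_0N$ using Lemma 4. $\blacksquare$

***End of the proof.*** Let $S_1=\sum_v|\ell_v|_1$ and $S_2=\sum_v|\ell_v|$. Include each $d\in\mathcal D$ in $\mathcal B$ independently with probability $s=S_2/S_1\ge1/\omega_{\rm div}$. Then $\mathbb ES(\mathcal B)=S_2$.

Apply Jensen's inequality conditionally on $d\in\mathcal B$, and then the Cauchy–Schwarz inequality:

$$\mathbb EQ(\mathcal B)\ge s\sum_{v,d}\frac{\ell_{vd}^2}{\ell_{vd}+s|\ell_v|_1}\ge s\sum_v\frac{|\ell_v|^2}{|\ell_v|+s|\ell_v|_1}\ge\frac{sS_2^2}{S_2+sS_1}=\frac{sS_2}2 .$$

Taking expectations in Lemma 6 gives

$$C\omega_{\rm div}\mathcal R_{\rm div}\ge\min\Big\{\frac1t,\frac{S_2}{nN}\Big\}.$$

By (10), $N\Phi_{\rm div}(t)\le N+\sqrt2S_2$. Together with Lemma 4, this proves (5). $\blacksquare$

### B.3 Proof of the lower bound in Theorem 2

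Given maps $X_j:V\to\mathbb R^N$ for $2\le j\le J$, define

$$M_v=\sum_j|X_j(v)|^2,\qquad O_v=\sum_j\sum_u\langle X_j(u),X_j(v)\rangle^2,\qquad E_0=\sum_j\frac{\mathcal E(X_j)}{\mu_j}.$$

**Lemma 7.** *If $\sum_vM_vO_v\le\sum_vM_v$, then $\sum_vM_v\le C\mathcal R_{\rm test}\,(nN+E_0)$.*

**Proof.** Let $z_{vj}=\tau\langle\xi_j,X_j(v)\rangle$, with independent standard Gaussian vectors $\xi_j$ and $\tau^2=c_2nN/(nN+E_0)$. By (7), we can choose $c_2\le0.005$ so that the configuration lies in $\mathcal P_G$ with probability at least $0.99$.

The nodes with $O_v\le2$ carry at least half of $\sum_vM_v$. Fix one of them. Setting $z_{v\cdot}=0$ makes $p_v=q_v$, and changes the covariance by at most $\tau^2\sqrt{2O_v}\le0.01$ in Frobenius norm. By Lemma 5, a valid test rejects at $v$ with probability at most $0.26$ under the prior.

Let $\Omega$ be the event that $\psi_v=0$ and the configuration lies in $\mathcal P_G$. Then $\mathbb P(\Omega^c)\le0.27$.

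Each $z_{vj}$ has variance $\sigma_j^2\le\tau^2\sqrt{O_v}\le0.01$, so $\mathbb E\sin^2z_{vj}\ge0.99\,\sigma_j^2$. Thus

$$\mathbb ED_v\ge0.99\,\varepsilon^2\tau^2M_v,\qquad(\mathbb ED_v^2)^{1/2}\le\sqrt3\,\varepsilon^2\tau^2M_v .$$

The Cauchy–Schwarz inequality gives

$$\mathbb E[D_v\mathbb 1_\Omega]\ge\big(0.99-\sqrt{3\cdot0.27}\big)\varepsilon^2\tau^2M_v=0.09\,\varepsilon^2\tau^2M_v .$$

Summing over the nodes with $O_v\le2$ concludes. $\blacksquare$

We apply Lemma 7 once for each term in the definition of $\omega_{\rm test}$.

***Balanced leverages.*** Let $\bar{\mathcal N}_v$ be the maximum of $\mathcal N_u$ over the component of $v$, and let $\bar\omega=\max_v(\bar{\mathcal N}_v/\mathcal N_v)^{1/2}$. Take

$$X_j(v)=\bar{\mathcal N}_v^{-1/4}\,\Pi_j\mathbf 1_v .$$

The projectors are block diagonal over the components. Hence $O_v\le1$ and $E_0\le t\sum_vM_v$. Moreover,

$$M_v=\frac{\mathcal N_v-\pi_{v1}}{\sqrt{\bar{\mathcal N}_v}}\ge\frac{\sqrt{\mathcal N_v}}{\bar\omega}-1 .$$

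Lemmas 7 and 4 give (5) with the factor $\bar\omega$.

***Arbitrary leverages.*** Choose $d\in\mathcal D$ maximizing $T=\sqrt d\sum_v|F_d(v)|$. By (10),

$$N\Phi_{\rm test}(t)\le N+\sqrt2\,T\log_2J .\tag{14}$$

Write $F=F_d$, $s_v=|F(v)|\le1$ and $\eta=d^{-1/2}$. Define two maps of $\mathbb R^N$, both vanishing at the origin:

$$\Psi(x)=\frac x{\sqrt{|x|+\eta}},\qquad\Theta(x)=\log\Big(1+\frac{|x|}\eta\Big)\frac x{|x|}.$$

Take $X_j=d^{-1/4}\,\Psi\circ F$ for $j\in\mathcal I_d$, and $X_j=0$ otherwise. Then $M_v=\sqrt d\,s_v^2/(s_v+\eta)$, so $\sum_vM_v\ge T-N$. The hypothesis of Lemma 7 holds, because

$$\sum_vM_vO_v\le\sqrt d\sum_{u,v}\frac{P_d(u,v)^2}{s_u+\eta}=\sum_uM_u .$$

To bound $E_0$, we use a vector form of the Stroock–Varopoulos argument. The Jacobian of $\Psi$ at $x$ has norm at most $(|x|+\eta)^{-1/2}$. The Jacobian of $\Theta$ is symmetric, with eigenvalues $(|x|+\eta)^{-1}$ and $|x|^{-1}\log(1+|x|/\eta)\ge(|x|+\eta)^{-1}$. Integrating along the segment $x_r=y+r(x-y)$ gives

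$$|\Psi(x)-\Psi(y)|^2\le|x-y|^2\int_0^1\frac{dr}{|x_r|+\eta}\le\langle x-y,\Theta(x)-\Theta(y)\rangle .$$

Apply this to every edge, and to every node with $y=0$. Since $\sum_uA_{vu}F(u)=AP_d\mathbf 1_v$ has norm at most $t\mu_{2d}s_v$,

$$\mathcal E(\Psi\circ F)\le\sum_v\big\langle AP_d\mathbf 1_v,\Theta(F(v))\big\rangle\le t\mu_{2d}\log(1+\sqrt d)\sum_vs_v .$$

Therefore $E_0\le tT(1+\log J)$. Lemmas 7 and 4 yield

$$C\mathcal R_{\rm test}\ge\min\Big\{\frac1{t(1+\log J)},\ \frac T{nN}\Big\}.$$

With (14) and Lemma 4, this proves (5) with the factor $1+\log J$. $\blacksquare$
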